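# TIKHONOV REGULARIZATION FOR QUASIMONOTONE VARIATIONAL INEQUALITIES: A CONVERGENCE CRITERION AND UNIQUENESS FOR TAME DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a demicontinuous quasimonotone variational inequality in a Hilbert space, we give a necessary and sufficient condition for the least-norm solutions of the Tikhonov regularized problems to exist and converge strongly. The condition holds on every bounded feasible set and reduces to solvability for pseudomonotone problems, so the convergence theorem of N. T. Hao is extended. We also answer Hao's uniqueness question. If a solvable continuous pseudomonotone problem in $\mathbb R^n$ is definable in a polynomially bounded o-minimal structure (for instance, if it is semialgebraic), then the regularized problem has exactly one solution for every small parameter. Counterexamples exist in every other o-minimal structure, and among $C^\infty$ operators.

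## 1. Introduction

Throughout, $H$ is a real Hilbert space, $K\subset H$ is nonempty, closed and convex, and $B_r=\{x\in H:\|x\|\le r\}$.

**Definition 1.1.** For $F:K\to H$, the *variational inequality* $\mathrm{VI}(K,F)$ asks for $x\in K$ with
$$\langle F(x),y-x\rangle\ge0\quad\forall y\in K.$$
We write $\mathrm{SOL}(K,F)$ for the set of such points. A point $x\in K$ is a *Minty solution* if $\langle F(y),y-x\rangle\ge0$ for all $y\in K$.

**Definition 1.2.** The operator $F$ is

(a) *pseudomonotone* if $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge0$ for $x,y\in K$;

(b) *quasimonotone* if $\langle F(y),x-y\rangle>0$ implies $\langle F(x),x-y\rangle\ge0$ for $x,y\in K$;

(c) *demicontinuous* if $F(x_k)\to F(x)$ weakly whenever $x_k\to x$ in norm in $K$.

Demicontinuity follows from norm continuity and also from weak continuity. In $\mathbb R^n$ it is ordinary continuity.

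Tikhonov regularization replaces $F$ by $F_\varepsilon=F+\varepsilon I$. We put $S_\varepsilon=\mathrm{SOL}(K,F_\varepsilon)$ for $\varepsilon\ge 0$, so that $S_0=\mathrm{SOL}(K,F)$. For continuous monotone $F$ on $K\subset\mathbb R^n$ and $\varepsilon>0$, the set $S_\varepsilon$ is a single point. Facchinei and Pang [4, Remark 12.2.4] asked about the existence and uniqueness of this trajectory when $F$ is only pseudomonotone. Hao settled existence and convergence.

**Theorem 1.1** (see [6, Theorem 2.1]). *Let $K\subset\mathbb R^n$ and let $F$ be continuous and pseudomonotone. Then $S_0\neq\emptyset$ if and only if all the sets $S_\varepsilon$, $\varepsilon>0$, are nonempty and an arbitrary selection $x(\varepsilon)\in S_\varepsilon$ stays bounded as $\varepsilon\to0^+$. In that case every selection converges to the least-norm element of $S_0$.*

Tam, Yao and Yen [13] studied the method for pseudomonotone problems in Hilbert spaces, and Hung and Muu [8] did so for equilibrium problems. Both papers use assumptions of weak continuity type. Konnov [10] and He [7] treated nonmonotone problems under coercivity conditions, and Bianchi, Kassay and Pini [2] treated operators that are pseudomonotone in the sense of Brézis.

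At the end of [6], Hao asked whether, for a solvable problem as in Theorem 1.1 and all small $\varepsilon>0$, the operator $F_\varepsilon$ is pseudomonotone and *$S_\varepsilon$ is a singleton*. The first part has a negative answer [13]. Khanh [9] proved the second part for certain classes of pseudoaffine and pseudomonotone problems under additional assumptions. To our knowledge it has otherwise remained open.

We improve Theorem 1.1 in two ways. Section 2 extends it to demicontinuous quasimonotone operators in Hilbert spaces, without assuming weak continuity, coercivity or the existence of a Minty solution. Section 3 adds uniqueness for small $\varepsilon$ to its conclusion when the data are finite-dimensional and tame, and identifies exactly the o-minimal structures in which this can be done. Section 4 contains the counterexamples.

## 2. Convergence theorem

In this section $F:K\to H$ is demicontinuous and quasimonotone, and $p$ is the least-norm point of $K$. Solvability alone does not make the method converge (Example 4.1). The right condition involves the sets
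$$D=\{x\in K:\ \langle F(y),y-x\rangle\ge0\ \ \forall y\in K\cap B_{\|x\|}\},\qquad S^*=S_0\cap D.$$

**Theorem 2.1.** *Let $F:K\to H$ be demicontinuous and quasimonotone. The following are equivalent:*

(i) *For every $\varepsilon>0$ the set $S_\varepsilon$ has a unique least-norm element $x(\varepsilon)$, and $x(\varepsilon)$ converges in norm as $\varepsilon\to0^+$.*

(ii) *There are $\varepsilon_k\to0^+$ and a bounded sequence $x_k\in S_{\varepsilon_k}$.*

(iii) *$S^*\ne\emptyset$.*

*Suppose that they hold. Let $\bar x=\lim_{\varepsilon\to0^+}x(\varepsilon)$, $\rho=\|\bar x\|$ and $\Sigma_\varepsilon=S_\varepsilon\cap B_\rho$. Then:*

(a) *$\bar x$ is the unique least-norm element of $S^*$.*

(b) *For $\varepsilon>0$ the set $\Sigma_\varepsilon$ is nonempty and norm compact, and $\sup_{x\in\Sigma_\varepsilon}\|x-\bar x\|\to0$ as $\varepsilon\to0^+$. If $\bar x$ is a Minty solution, then $\Sigma_\varepsilon=S_\varepsilon$.*

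(c) *The set $\Gamma=\{p,\bar x\}\cup\bigcup_{\varepsilon>0}\Sigma_\varepsilon$ has exactly one point of norm $r$ for each $r\in[\|p\|,\rho]$, and*
$$\|x-y\|^2\le\big|\|x\|^2-\|y\|^2\big|\quad\forall x,y\in\Gamma.\tag{2.1}$$
*Thus $\Gamma$ is a point or an arc parametrized by the norm.*

The proof uses the following special case of an existence theorem of Aussel and Hadjisavvas.

**Lemma 2.1** (see [1, Theorem 2.1]). *If $C\subset K$ is nonempty, bounded, closed and convex, then $\mathrm{VI}(C,F)$ has a solution.*

It is convenient to set $S_\infty=\{p\}$ and $T=\bigcup_{0<\varepsilon\le\infty}S_\varepsilon$. Demicontinuity gives $\langle F(x_k),y_k\rangle\to\langle F(x),y\rangle$ whenever $x_k\to x$ and $y_k\to y$ in norm. We use this without further comment.

**Lemma 2.2.** *The set $\{(\varepsilon,x):x\in S_\varepsilon\}$ is closed in $[0,\infty]\times H$. For each $x$, the set $\{\varepsilon\in[0,\infty]:x\in S_\varepsilon\}$ is an interval, possibly empty.*

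*Proof.* Put $\tau=\varepsilon/(1+\varepsilon)$, with $\tau=1$ for $\varepsilon=\infty$. A point $x\in K$ lies in $S_\varepsilon$ exactly when
$$\langle(1-\tau)F(x)+\tau x,\,y-x\rangle\ge0\quad\forall y\in K.$$
The left side is continuous in $(\tau,x)$ and affine in $\tau$. □

The next lemma develops the comparison made in the proof of [6, Theorem 2.1]. There a regularized solution is compared with a solution of the original problem. Here regularized solutions are also compared with each other.

**Lemma 2.3.** (a) *If $0<\varepsilon<\infty$, $x\in S_\varepsilon$, $y\in K\cap B_{\|x\|}$ and $y\ne x$, then $\langle F(x),y-x\rangle>0$.*

(b) *$D$ is closed and contains $T$.*

(c) *If $y\in T$, $x\in K$ and $\langle F(y),y-x\rangle\ge0$, then*
$$\|x-y\|^2\le\|x\|^2-\|y\|^2.\tag{2.2}$$
*In particular, (2.2) holds whenever $y\in T$, $x\in D$ and $\|y\|\le\|x\|$.*

(d) *The norm is injective on $T$, and bounded subsets of $T$ are relatively compact in norm.*

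*Proof.* (a) We have
$$\langle F(x),y-x\rangle\ge\varepsilon\langle x,x-y\rangle=\frac\varepsilon2\big(\|x\|^2-\|y\|^2+\|x-y\|^2\big)>0.\tag{2.3}$$

(b) By (a) and quasimonotonicity, $S_\varepsilon\subset D$ for $0<\varepsilon<\infty$. Also $p\in D$, because $K\cap B_{\|p\|}=\{p\}$.

Let $x_k\in D$ converge to $x\ne p$, and let $y\in K\cap B_{\|x\|}$. For $t\in(0,1)$, the point $y_t=(1-t)y+tp$ satisfies $\|y_t\|<\|x\|$. Hence $\langle F(y_t),y_t-x_k\rangle\ge0$ for large $k$. Letting $k\to\infty$ and then $t\to0$ shows that $x\in D$.

(c) If $y\in S_\delta$ with $0<\delta<\infty$, then $\delta\langle y,x-y\rangle\ge\langle F(y),y-x\rangle\ge0$. If $y=p$, then $\langle y,x-y\rangle\ge0$ as well. Now (2.2) follows from
$$\|x\|^2=\|y\|^2+2\langle y,x-y\rangle+\|x-y\|^2.$$

(d) By (b) and (c), inequality (2.1) holds for all $x,y\in T$. So the norm is injective on $T$, and a sequence in $T$ whose norms converge is a Cauchy sequence. □

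**Lemma 2.4.** *Let $z\in T\setminus S_0$. For every $r>\|z\|$ close enough to $\|z\|$, there are $\mu\in(0,\infty)$ and $x\in S_\mu$ with $\|x\|=r$.*

*Proof.* Choose $w\in K$ with $\langle F(z),w-z\rangle<0$. There is $\delta>0$ such that
$$\langle F(x),w-x\rangle<0\quad\text{for all }x\in K\text{ with }\|x-z\|\le\delta.\tag{2.4}$$
Let $r>\|z\|$ satisfy $r^2-\|z\|^2<\delta^2$, and put $C=\{x\in K\cap B_r:\|x-z\|\le\delta\}$. By Lemma 2.1, $\mathrm{VI}(C,F)$ has a solution $x$.

For small $t\in(0,1)$ we have $(1-t)z+tw\in C$, so
$$(1-t)\langle F(x),z-x\rangle+t\langle F(x),w-x\rangle\ge0.$$
By (2.4), this forces $\langle F(x),z-x\rangle>0$. Quasimonotonicity gives $\langle F(z),z-x\rangle\ge0$, and Lemma 2.3(c) yields
$$\|x-z\|^2\le r^2-\|z\|^2<\delta^2.$$
Thus $x$ is a local minimizer, hence a global minimizer, of the linear function $\langle F(x),\cdot\rangle$ on the convex set $K\cap B_r$.

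Since $z\in K$ and $\|z\|<r$, Slater's condition holds. So there is $\mu\ge0$ such that $\mu(\|x\|^2-r^2)=0$ and $x$ minimizes $\langle F(x),\cdot\rangle+\frac\mu2\|\cdot\|^2$ on $K$. The first-order condition says that $x\in S_\mu$. By (2.4), $x\notin S_0$. Therefore $\mu>0$ and $\|x\|=r$. □

**Lemma 2.5.** *If $u\in S^*$ and $0<\varepsilon<\infty$, then $S_\varepsilon\cap B_{\|u\|}\ne\emptyset$.*

*Proof.* The set
$$A=B_{\|u\|}\cap\bigcup_{\varepsilon\le\delta\le\infty}S_\delta$$
contains $p$, and it is compact by Lemmas 2.2 and 2.3(d). Let $z$ be a point of $A$ with the largest norm. Since $z\in S_\delta$ for some $\delta\ge\varepsilon$, Lemma 2.2 will give $z\in S_\varepsilon$ once we find $\mu\in[0,\varepsilon]$ with $z\in S_\mu$.

If $z\in S_0$, take $\mu=0$. Otherwise $z\ne u$, and (2.2) gives $\|z\|<\|u\|$. By Lemma 2.4, there are $\mu_k\in(0,\infty)$ and $x_k\in S_{\mu_k}$ with $\|z\|<\|x_k\|\le\|u\|$ and $\|x_k\|\to\|z\|$. By (2.2), $x_k\to z$. The maximality of $\|z\|$ implies $\mu_k<\varepsilon$. By Lemma 2.2, any cluster point $\mu$ of $(\mu_k)$ has the required property. □

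*Proof of Theorem 2.1.* Clearly (i) implies (ii).

(ii) ⇒ (iii). By Lemma 2.3(d), $(x_k)$ has a norm convergent subsequence. Its limit is in $S_0$ by Lemma 2.2 and in $D$ by Lemma 2.3(b).

(iii) ⇒ (i). Put $\rho=\inf\{\|u\|:u\in S^*\}$ and $\Sigma_\varepsilon=S_\varepsilon\cap B_\rho$. We shall see that this agrees with the notation of the theorem.

Let $\varepsilon>0$. The set $S_\varepsilon$ is nonempty by Lemma 2.5 and closed by Lemma 2.2. By Lemma 2.3(d), its intersections with closed balls are compact and it has a unique least-norm element $x(\varepsilon)$. Applying Lemma 2.5 to every $u\in S^*$ gives $\|x(\varepsilon)\|\le\rho$. So $\Sigma_\varepsilon$ is nonempty and compact.

Take any $\varepsilon_k\to0^+$ and $x_k\in\Sigma_{\varepsilon_k}$. As above, every subsequence of $(x_k)$ has a further subsequence converging to a point of $S^*\cap B_\rho$. Hence the infimum $\rho$ is attained and $\|x_k\|\to\rho$. If $\bar x$ is any point of $S^*$ with norm $\rho$, then (2.2) gives
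$$\|x_k-\bar x\|^2\le\rho^2-\|x_k\|^2\to0.$$
This proves (i), (a) and the first sentence of (b). If $\bar x$ is a Minty solution, then Lemma 2.3(c) gives $\|y\|\le\|\bar x\|$ for every $y\in T$, which completes (b).

It remains to prove (c). We have $\Gamma=(T\cap B_\rho)\cup\{\bar x\}$, so (2.1) follows from Lemma 2.3(b), (c). A limit of points of $T\cap B_\rho$ lies in $T\cap B_\rho$ or in $S^*\cap B_\rho=\{\bar x\}$. Hence $\Gamma$ is compact, and so is $N=\{\|x\|:x\in\Gamma\}$. The set $N$ contains $\|p\|$ and $\rho$.

Suppose that some $r\in(\|p\|,\rho)$ is not in $N$. Choose $z\in\Gamma$ with $\|z\|=\max(N\cap[0,r])$. Then $z\in T\subset D$ and $\|z\|<r<\rho$, so $z\notin S_0$. Lemma 2.4 produces a point of $\Gamma$ with norm in $(\|z\|,r)$, a contradiction. □

**Corollary 2.1.** *For demicontinuous quasimonotone $F$, statements (i)–(iii) hold in each of the following cases:*

(a) *There is a Minty solution.*

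(b) *There is $R>0$ such that for each $x\in K\setminus B_R$ some $y\in K$ satisfies $\|y\|<\|x\|$ and $\langle F(x),x-y\rangle\ge0$. This includes every bounded $K$.*

*If $F$ is demicontinuous and pseudomonotone, then $S^*=S_0$, and $\Sigma_\varepsilon=S_\varepsilon$ for all $\varepsilon>0$ whenever $S_0\neq\emptyset$.*

*Proof.* A Minty solution $x$ lies in $D$. It also lies in $S_0$, as we see by letting $t\to0^+$ in $\langle F(x+t(y-x)),y-x\rangle\ge0$.

In case (b), Lemma 2.3(a) shows that $T$ is bounded, so its closure has a point $z$ of largest norm. By Lemmas 2.2 and 2.3(b), $z\in D\cap(T\cup S_0)$. Lemma 2.4 excludes $z\in T\setminus S_0$. Hence $z\in S^*$.

Finally, every solution of a pseudomonotone problem is a Minty solution. □

The last assertion shows that Theorem 2.1 contains Theorem 1.1.

## 3. Uniqueness theorem

Now let $H=\mathbb R^n$. An *o-minimal structure* is a family of Boolean algebras of subsets of the spaces $\mathbb R^m$, $m\ge1$, with three properties: it contains the semialgebraic sets, it is stable under products and coordinate projections, and its members in $\mathbb R$ are finite unions of points and intervals. Its members, and the maps whose graphs are members, are called *definable*. A set described by a first-order formula in definable data is definable. The structure is *polynomially bounded* if every definable $f:\mathbb R\to\mathbb R$ satisfies $f(t)=O(t^N)$ as $t\to+\infty$ for some $N$.

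The semialgebraic sets form a polynomially bounded o-minimal structure. So does the larger structure $\mathbb R_{\rm an}$, in which real analytic functions restricted to closed balls inside their domains are definable [3]. The structure generated by the exponential function is o-minimal [14], but it is not polynomially bounded.

**Theorem 3.1.** *Let $K\subset\mathbb R^n$, let $F$ be continuous and quasimonotone, and let $S^*\ne\emptyset$. Keep the notation of Theorem 2.1. Suppose that, for some open ball $U$ centered at $\bar x$, the restriction $F|_{K\cap U}$ is definable in an o-minimal structure. Suppose also that one of the following holds:*

(A) *The structure is polynomially bounded.*

(B) *There is $L$ with $\|F(x)-F(\bar x)\|\le L\|x-\bar x\|^{1/2}$ for all $x\in K\cap U$.*

*Then there is $\bar\varepsilon>0$ such that $\Sigma_\varepsilon=\{x(\varepsilon)\}$ for all $\varepsilon\in(0,\bar\varepsilon)$. In particular, if $F$ is pseudomonotone, then $\mathrm{VI}(K,F_\varepsilon)$ has exactly one solution for these $\varepsilon$.*

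*Moreover, $x(\cdot)$ is a $C^1$ curve of finite length on $(0,\bar\varepsilon)$. Under* (A), *$\|x(\varepsilon)-\bar x\|=O(\varepsilon^\alpha)$ as $\varepsilon\to0^+$ for some $\alpha>0$.*

Tame geometry has been used to prove *convergence* of regularization paths by Sznajder and Gowda [12], and of central paths by Graña Drummond and Peterzil [5]. We combine it with (2.1) to obtain uniqueness. Two known results are needed.

**Lemma 3.1** (see [3, 4.1]). *A function $f:(0,a)\to\mathbb R$ definable in an o-minimal structure is $C^1$, and either constant or strictly monotone, on some interval $(0,a')$.*

**Lemma 3.2** (Miller [11]). *An o-minimal structure that is not polynomially bounded defines the exponential function. In a polynomially bounded one, each definable $f:(0,a)\to\mathbb R$ either vanishes identically near $0$ or satisfies $f(s)\sim cs^\alpha$ as $s\to0^+$, for some $c\ne0$ and $\alpha\in\mathbb R$.*

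Polynomial boundedness enters the uniqueness proof through the next estimate.

**Lemma 3.3.** *Let $v:(0,a)\to\mathbb R^n$ be definable in a polynomially bounded o-minimal structure. Let $f:(0,a)\to\mathbb R^n$ satisfy $f(s)\to f_0$ as $s\to0^+$. Then there is $C$ such that, for all small $s>0$,*
$$|\langle f_0,v(s)\rangle|\le C\sup_{0<t\le s}|\langle f(s),v(t)\rangle|.$$

*Proof.* Let $V$ be the real vector space spanned by the germs at $0^+$ of the coordinates of $v$. We may assume $V\neq\{0\}$. By Lemma 3.2, each nonzero germ in $V$ has an exponent $\alpha$. Germs with distinct exponents are linearly independent, so only finitely many exponents $\alpha_1<\dots<\alpha_m$ occur.

Choose $\varphi_i\in V$ with $\varphi_i(s)\sim s^{\alpha_i}$. These germs span $V$, because subtracting a multiple of a suitable $\varphi_i$ from a nonzero germ either raises its exponent or gives zero. Thus $v(s)=\sum_i\varphi_i(s)e_i$ for small $s$, with constant vectors $e_i$.

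Put $c_i(s)=\langle f(s),e_i\rangle$. For $j=0,\dots,m-1$,
$$\langle f(s),v(2^{-j}s)\rangle=\sum_{i=1}^m\frac{\varphi_i(2^{-j}s)}{\varphi_i(s)}\;c_i(s)\varphi_i(s).$$
As $s\to0^+$, the matrix of quotients tends to the invertible Vandermonde matrix $(2^{-j\alpha_i})$. Hence, for some $C'$ and all small $s$,
$$\sum_i|c_i(s)\varphi_i(s)|\le C'\max_j|\langle f(s),v(2^{-j}s)\rangle|.$$
Since $c_i(s)\to\langle f_0,e_i\rangle$, we have $|\langle f_0,e_i\rangle|\le2|c_i(s)|$ for small $s$. Therefore $|\langle f_0,v(s)\rangle|\le2\sum_i|c_i(s)\varphi_i(s)|$, and the claim follows. □

*Proof of Theorem 3.1.* If $\Sigma_\varepsilon=\{\bar x\}$ for all small $\varepsilon$, there is nothing to prove. So assume that there are $\varepsilon_k\to0^+$ and $x_k\in\Sigma_{\varepsilon_k}\setminus\{\bar x\}$.

*Step 1: for small $\varepsilon$, the set $\Sigma_\varepsilon\setminus\{\bar x\}$ is a singleton.*

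By convexity, a point of $K\cap U$ lies in $S_\varepsilon$ as soon as its defining inequality holds for all $y\in K\cap U$. Hence
$$G=\{(\varepsilon,x):0<\varepsilon<\infty,\ x\in\Sigma_\varepsilon\cap U\}$$
is definable. By Theorem 2.1(b), $\Sigma_\varepsilon\subset U$ for small $\varepsilon$.

The numbers $s_k=\rho^2-\|x_k\|^2$ are positive by (2.1), and they tend to $0$. So the definable set $\{\rho^2-\|x\|^2:(\varepsilon,x)\in G\}$ contains an interval $(0,s_0)$. For $s\in(0,s_0)$, let $y(s)$ be the unique point of $\Gamma$ with $\|y(s)\|^2=\rho^2-s$, and put $y(0)=\bar x$. The curve $y$ is definable, and $\|y(s)-\bar x\|^2\le s$ by (2.1). After decreasing $s_0$, it is $C^1$ on $(0,s_0)$, with $\langle y(s),y'(s)\rangle=-1/2$.

By construction, $y(s)\in S_\varepsilon$ for at least one $\varepsilon\in(0,\infty)$. For any such $\varepsilon$, the function
$$t\mapsto\langle F(y(s))+\varepsilon y(s),\,y(t)-y(s)\rangle$$
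is nonnegative on $(0,s_0)$ and vanishes at $t=s$. Its derivative at $s$ is therefore zero, which gives
$$\varepsilon=\mu(s):=2\langle F(y(s)),y'(s)\rangle.$$

The function $\mu$ is definable and positive, and $\mu(s_k)=\varepsilon_k\to0$. By Lemma 3.1, we may decrease $s_0$ so that $\mu$ is continuous and strictly increasing, with $\mu(0^+)=0$. For small $\varepsilon$, Theorem 2.1(b), (c) show that every point of $\Sigma_\varepsilon\setminus\{\bar x\}$ has the form $y(s)$ with $0<s<s_0$. Consequently
$$\Sigma_\varepsilon\setminus\{\bar x\}=\{y(\mu^{-1}(\varepsilon))\}.$$

*Step 2: $\bar x\notin S_\varepsilon$ for all $\varepsilon\in(0,\infty)$.*

Suppose that $\bar x\in S_{\varepsilon_0}$ with $0<\varepsilon_0<\infty$. Put $v(s)=y(s)-\bar x$. By (2.3),
$$\langle F(\bar x),v(s)\rangle\ge\varepsilon_0s/2.\tag{3.1}$$
Let $0\le t\le s<s_0$ with $s>0$. Then $y(t)\in D$, $\|y(s)\|\le\|y(t)\|$ and $y(s)\in S_{\mu(s)}$. Hence
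$$0\le\langle F(y(s)),y(s)-y(t)\rangle\le\mu(s)\langle y(s),y(t)-y(s)\rangle\le\frac{\mu(s)}2\big(\|y(t)\|^2-\|y(s)\|^2\big)\le\frac{\mu(s)s}2.$$
Comparing this chain with its special case $t=0$, we obtain
$$|\langle F(y(s)),v(t)\rangle|\le\mu(s)s/2\qquad(0<t\le s).\tag{3.2}$$

Assume (A). Lemma 3.3 with $f=F\circ y$, together with (3.2), gives $\langle F(\bar x),v(s)\rangle=o(s)$. This contradicts (3.1).

Assume (B). Since $\|p\|\le\|y(s)\|<\rho$, Lemma 2.3(a) gives $\langle F(\bar x),p-\bar x\rangle>0$. Put $d=\|p-\bar x\|$, and let $M$ bound $\|F\|$ on $K\cap U$. Fix $c>0$ with $L\sqrt{cd}+Mcd<\varepsilon_0/2$. For small $s$, the point $z=\bar x+cs(p-\bar x)$ lies in $K\cap U$. By (3.1) and $\|v(s)\|\le\sqrt s$,
$$\begin{aligned}\langle F(z),y(s)-z\rangle&=\langle F(\bar x),v(s)\rangle+\langle F(z)-F(\bar x),v(s)\rangle-\langle F(z),z-\bar x\rangle\\&\ge s\big(\varepsilon_0/2-L\sqrt{cd}-Mcd\big)>0.\end{aligned}$$
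Quasimonotonicity yields $\langle F(y(s)),y(s)-z\rangle\ge0$. Combined with (3.2), this gives
$$\mu(s)s/2\ge\langle F(y(s)),v(s)\rangle\ge cs\,\langle F(y(s)),p-\bar x\rangle.$$
Dividing by $s$ and letting $s\to0^+$, we get $\langle F(\bar x),p-\bar x\rangle\le0$, a contradiction.

*Step 3: conclusion.* Steps 1 and 2 show that $\Sigma_\varepsilon=\{x(\varepsilon)\}$ for small $\varepsilon$, where $x(\varepsilon)=y(\mu^{-1}(\varepsilon))$ is definable. By Lemma 3.1, its bounded coordinates are $C^1$ and monotone near $0$, so the curve has finite length there. Under (A), Lemma 3.2 applies to $\|x(\varepsilon)-\bar x\|$, and the exponent is positive because this function tends to $0$. The pseudomonotone case follows from Corollary 2.1. □

**Corollary 3.1.** *For an o-minimal structure, the following are equivalent:*

(a) *It is polynomially bounded.*

(b) *For every $n$, every nonempty closed convex $K\subset\mathbb R^n$ and every definable continuous pseudomonotone $F:K\to\mathbb R^n$ with $S_0\ne\emptyset$, the set $S_\varepsilon$ is a singleton for all small $\varepsilon>0$.*

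*Proof.* Theorem 3.1 and Corollary 2.1 give (a) ⇒ (b). If (a) fails, then the exponential function is definable by Lemma 3.2, and Example 4.4 below violates (b). □

**Corollary 3.2.** *Let the closed convex set $K\subset\mathbb R^n$ be semialgebraic, or be given by finitely many inequalities $g_i\le0$ with $g_i$ real analytic on $\mathbb R^n$. Let $F$ be continuous and pseudomonotone on $K$, and either semialgebraic or real analytic on an open set containing $K$. If $\mathrm{VI}(K,F)$ is solvable, then $\mathrm{VI}(K,F_\varepsilon)$ has exactly one solution for all small $\varepsilon>0$.*

*Proof.* For a small ball $U$ around $\bar x$, the map $F|_{K\cap U}$ is definable in $\mathbb R_{\rm an}$. Apply Theorem 3.1. □

In particular, Hao's uniqueness question has a positive answer for all affine and all polynomial pseudomonotone operators on polyhedra.

## 4. Examples

The first example explains the roles of $S^*$ and of the ball $B_\rho$. Note that every nonnegative function on $\mathbb R$ is quasimonotone.

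**Example 4.1.** Let $K=\mathbb R$. For $F(x)=(x-1)^2$ we have $S_0=\{1\}$, but $S_\varepsilon=\emptyset$ for $0<\varepsilon<4$. So $S_0$ cannot replace $S^*$ in Theorem 2.1.

For $F(x)=(x-1)^2(x+2)^2$ we have $S_0=\{-2,1\}$ and $S^*=\{-2\}$. Theorem 2.1 applies, although neither condition of Corollary 2.1 holds. The limit $\bar x=-2$ is not the least-norm element of $S_0$. Since $F_\varepsilon(-2)<0$, each $S_\varepsilon$ with $\varepsilon>0$ also has a point in $(-\infty,-2)$. Thus $\Sigma_\varepsilon$ cannot be replaced by $S_\varepsilon$ in the quasimonotone part of Theorem 3.1.

Without tameness of $F$, the answer to Hao's question is negative, even for $C^\infty$ operators.

**Example 4.2.** Let $m(t)=e^{-1/t}(2+\sin t^{-2})$ for $t>0$, and $m(t)=0$ for $t\le0$. Put $K=[\frac12,1]$ and $F(x)=-x\,m(1-x)$. This function is $C^\infty$, negative on $[\frac12,1)$ and zero at $1$. Hence it is pseudomonotone on $K$, and $S_0=\{1\}$.

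For $u\ge2$, the point $1-1/u$ is a zero of $F_\varepsilon$ exactly when $2+\sin u^2=\varepsilon e^u$. Let $\ell=\log(1/\varepsilon)\ge2$. For $u\in(\ell,\ell+\log3)$, the right side lies in $(1,3)$, while $u^2$ sweeps an interval of length greater than $2\ell$. There is a root between any two consecutive points of this range at which $|\sin u^2|=1$. So $S_\varepsilon$ has at least $\frac2\pi\log\frac1\varepsilon-2$ elements for *every* $\varepsilon\in(0,e^{-2}]$.

Tameness of $K$ cannot be dropped either, even when $F$ is affine.

**Example 4.3.** Let $K\subset\mathbb R^2$ be the closed convex hull of the points $a_k=(1-2^{-k},4^{-k})$, $k\ge2$, and let $F(\xi,\eta)=(0,2\xi-1)$. On $K$ this is a positive multiple of a constant vector, so $F$ is pseudomonotone. Also $S_0=\{(1,0)\}$.

The points $a_k$ lie on a parabola. The edge $E_k=[a_k,a_{k+1}]$ of $K$ has inward normal $(\sigma_k,1)$, where $\sigma_k=3\cdot2^{-k-1}$. For $x=(\xi,\eta)\in E_k$, the vector $F_\varepsilon(x)$ is a positive multiple of this normal when
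$$\varepsilon=e_k(x):=\frac{\sigma_k(2\xi-1)}{\xi-\sigma_k\eta}.$$
Thus $x\in S_{e_k(x)}$. Along $E_k$, the derivative of $e_k$ with respect to $\xi$ has the sign of $1-2\sigma_k\eta-\sigma_k^2(2\xi-1)$, which is positive.

By Lemma 2.2, $a_{k+1}\in S_\varepsilon$ for all $\varepsilon$ in the nondegenerate interval $[e_{k+1}(a_{k+1}),e_k(a_{k+1})]$. If $x\in E_k\setminus\{a_{k+1}\}$ is close to $a_{k+1}$, then $\varepsilon_k=e_k(x)$ belongs to this interval. So $S_{\varepsilon_k}$ contains both $x$ and $a_{k+1}$, and $\varepsilon_k\to0^+$.

The last example completes the proof of Corollary 3.1. It also shows that (A) and (B) cannot both be omitted from Theorem 3.1.

**Example 4.4.** Put $\theta(t)=e^{-1/t}$ for $t>0$, $\theta(0)=0$, and $\eta_t=(t+t^2)\theta(t)$. The curve $(\theta(t),\eta_t)$, $0\le t\le\frac12$, is the graph of a continuous function $h\ge0$. Its slope at $\theta(t)$, for $t>0$, is
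$$\kappa(t)=t+2t^2+2t^3.$$
Since $\kappa$ increases, $h$ is convex. Define
$$K=\{(\xi,\eta-1):\ 0\le\xi\le\theta(\tfrac12),\ \eta\ge h(\xi)\}.$$

For $x=(\xi,\eta-1)\in K$, let $b(x)$ be the unique $t\ge0$ with $t^2\theta(t)+t\xi=\eta$. The left side is jointly continuous and increases strictly in $t$ from $0$ to $\infty$, so $b$ is well defined and continuous. Put $F(x)=(-b(x),1)$. Both $K$ and $F$ are definable in any structure that defines the exponential function.

Let $x'=(\xi',\eta'-1)\in K$, and write $b=b(x)$, $b'=b(x')$. Then
$$\langle F(x),x'-x\rangle=\big(b'^2\theta(b')+b'\xi'\big)-\big(b^2\theta(b)+b\xi'\big),$$
which has the sign of $b'-b$. Hence $F$ is pseudomonotone.

At $\bar x=(0,-1)$ we have $F_\varepsilon(\bar x)=(0,1-\varepsilon)$, so $\bar x\in S_\varepsilon$ for $0\le\varepsilon\le1$. At the boundary point $x_t=(\theta(t),\eta_t-1)$ we have $b(x_t)=t$. For small $t>0$, set
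$$\varepsilon_t=\frac{\kappa(t)-t}{\kappa(t)(1-\eta_t)-\theta(t)}.$$
This is continuous in $t$, and $\varepsilon_t\sim2t$ as $t\to0^+$. A direct calculation gives
$$F(x_t)+\varepsilon_tx_t=\big(1-\varepsilon_t(1-\eta_t)\big)\,(-\kappa(t),1).$$
For small $t$, this is a positive multiple of the inward normal to $K$ at $x_t$, so $x_t\in S_{\varepsilon_t}$. Therefore $S_\varepsilon$ has at least two points for every small $\varepsilon>0$.

The operator in Example 4.4 is not Hölder continuous at $\bar x$ with any exponent. This suggests the following problem.

**Open question.** *Does Theorem 3.1 remain true if the exponent $1/2$ in* (B) *is replaced by an arbitrary positive exponent?*
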